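\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\OldestR}{$\mathsf{Oldest}_\mathit{RND}$}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{rest}[thm]{Restriction}

\title{The Robin Hood game without infinite products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the \emph{Robin Hood} game, $s(i)$ bags enter a cave on day $i$, Robin
takes $r(i)$ bags out on the following night, and his goal is that no bag
stays forever.

Tsaban showed that the divergence of an explicit series decides whether the
random oldest-first strategy wins almost surely, provided that Robin never
recalls what he has forgotten, and that the bags he cannot date eventually
outnumber his nightly quota. We give a simpler proof, which just adds up the
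probabilities that a given bag leaves on the various nights. We also reprove
Tsaban's hierarchy theorem, and give a criterion for the same strategy which
needs neither proviso.
\end{abstract}

\maketitle

\section{The Robin Hood game}\label{intro}

Let $\N=\{1,2,\dots\}$, and fix $r,s:\N\to\N$ with $r(i)<s(i)$ for all $i$.
Two players take turns at an initially empty cave. For $i=1,2,\dots$:
\begin{enumerate}
\item During day $i$, the \emph{Sheriff} brings in $s(i)$ new bags.
\item During night $i$, \emph{Robin} carries $r(i)$ bags away.
\end{enumerate}
The Sheriff wins if some bag stays forever, and Robin wins if none does.
The bags carry distinct labels chosen by the Sheriff, but the labels play no
role below. For the analysis, we number the bags $1,2,3,\dots$ in order of
arrival. Robin does not see these numbers.

Suppose that Robin plays at random. Let $T_x\in\N\cup\{\infty\}$ be the night
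on which bag $x$ is removed, and put
$$q_x=\Pr(T_x=\infty).$$
As in \cite{Ts}, \emph{Robin wins almost surely} if $q_x=0$ for all $x$, and
\emph{the Sheriff wins almost surely} if $\sup_x q_x=1$. In the first case,
with probability $1$ all of the countably many bags are removed. In the
second, with probability $1$ some bag stays.

The deterministic theory of the game is found in the work of Scheepers
\cite{Sc} and of Scheepers and Weiss \cite{SW}. Gasarch, Golub and Srinivasan
\cite{GGS} determined when Robin wins almost surely by drawing uniformly from
the whole cave. The case $r\equiv1$, $s\equiv10$ is a well-known urn example
\cite[Chapter 2, Example 6a]{Ross}. Tsaban \cite{Ts} extended their criterion
to a Robin who remembers the recent days. His proof expresses $q_x$ as an
infinite product and applies the convergence theory of such products.

Section \ref{main} contains a complete proof of Tsaban's criterion which uses
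only that the events $\{T_x=i\}$ are disjoint. The later sections are
supplements, and that proof does not depend on them.

\section{The criterion for bounded historical memory}\label{main}

A \emph{memory bound} is an integer-valued function $b$ on $\N$ with
$0\le b(i)\le i$. In the game $RH(r,s,b)$, Robin knows on night $i$ the
arrival days of the bags from the last $b(i)$ days. The bags from earlier
days are \emph{very old}. Put
$$S(k)=\sum_{j=1}^k s(j),\qquad R(k)=\sum_{j=1}^k r(j),\qquad
M(i)=S(i-b(i)),$$
where empty sums are $0$. Thus bag $x$ is very old on night $i$ exactly when
$x\le M(i)$.

The strategy \OldestR{} of \cite{Ts} can be described as follows. Each night,
Robin sorts the bags in the cave into classes: first the very old bags, and
then one class for each remembered day, in chronological order. He draws his
bags one at a time, each uniformly from the first nonempty class. In
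particular:
\begin{itemize}
\item[$(*)$] A bag which is not very old can be removed only after all bags
from earlier days are gone.
\end{itemize}

Let $\tilde L(i)=\max\{0,\,M(i)-R(i-1)\}$. The hypotheses in \cite{Ts} are the
following two.

\begin{rest}\label{mono}
The function $i-b(i)$ is nondecreasing.
\end{rest}

\begin{rest}\label{many}
There is $n$ such that $\tilde L(i)>r(i)$ for all $i\ge n$.
\end{rest}

\begin{thm}[{Tsaban \cite[Theorem 2.4]{Ts}}]\label{crit}
Let Robin play \OldestR{} in $RH(r,s,b)$, where Restrictions \ref{mono} and
\ref{many} hold. Put $p_i=r(i)/\tilde L(i)$ for $i\ge n$.
\begin{enumerate}
\item If $\sum p_i$ diverges, then Robin wins almost surely.
\item If $\sum p_i$ converges, then the Sheriff wins almost surely.
\end{enumerate}
\end{thm}

\begin{proof}
Consider the start of a night $i\ge n$. By Restriction \ref{many},
$M(i)>R(i)\ge i$, so one of the first $M(i)$ bags is still in the cave. The
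bags numbered above $M(i)$ belong to later days, and by Restriction
\ref{mono} they have never been very old. By $(*)$, none of them has been
removed. So the cave holds exactly $M(i)-R(i-1)=\tilde L(i)$ very old bags,
and Robin draws all of his $r(i)$ bags from these. Hence
$$\Pr(T_x=i)=
\begin{cases}
p_i\Pr(T_x\ge i)&\text{if }x\le M(i),\\
0&\text{otherwise.}
\end{cases}$$
Now use $q_x\le\Pr(T_x\ge i)\le1$.

(1) Fix $x$ and let $m=\max\{n,x\}$. For $i\ge m$ we have $x\le M(i)$, so
$$1\ \ge\ \sum_{i\ge m}\Pr(T_x=i)\ \ge\ q_x\sum_{i\ge m}p_i .$$
Since the series diverges, $q_x=0$.

(2) If bag $x$ arrives on day $d\ge n$, then
$$1-q_x\ =\ \sum_{i\ge d}\Pr(T_x=i)\ \le\ \sum_{i\ge d}p_i ,$$
and this tends to $0$ as $d\to\infty$.
\end{proof}

For $b\equiv0$ both restrictions hold automatically, and we recover the
criterion of \cite{GGS}.

The proof in \cite{Ts} is already brief, and the saving is in what the
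argument relies on. Our first paragraph verifies the count of very old bags,
which is used there too, without proof. After that count, \cite{Ts} reduces
to the case $n=1$, forms an infinite product, invokes both directions of the
theorem that $\prod(1-p_i)=0$ exactly when $\sum p_i=\infty$, and passes to
the limit in the tails of the product. The last two displays replace all of
these steps, and invoke no outside result.

The device itself is classical. Splitting an event according to the time of
its first occurrence is standard, and our two estimates are probabilistic
forms of the Weierstrass inequalities
$1-\sum p_i\le\prod(1-p_i)\le(1+\sum p_i)^{-1}$. The general principle, that
a series of conditional probabilities decides whether an event eventually
occurs with probability $1$, appears in Bruss's counterpart of the
Borel--Cantelli lemma \cite{Br}.

\section{More memory wins more games}

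The second theorem of \cite{Ts} separates the games with different memory
bounds. We keep its idea: $r$ is large enough to clear the bags which are
very old for the longer memory, while one more day's supply is far larger.
Prescribing $R$ rather than $r$ makes the construction explicit.

\begin{thm}[{Tsaban \cite[Theorem 3.1]{Ts}}]\label{hier}
Let $b$ and $c$ be memory bounds satisfying Restriction \ref{mono}, such that
$b(i)<c(i)$ for all large $i$ and $i-c(i)$ is unbounded. Then there are $r$
and $s$ for which \OldestR{} wins surely in $RH(r,s,c)$ and loses almost
surely in $RH(r,s,b)$.
\end{thm}

\begin{proof}
The function $a(i)=i-b(i)$ is nondecreasing and unbounded. For $k\ge1$, let
$m_k$ be the last $i$ with $a(i)\le k$. Define $s$ recursively, and then $r$,
by
$$s(k)=2^{k+1}\bigl(S(k-1)+m_k\bigr),\qquad R(i)=S(a(i)-1)+i .$$
Then $1\le r(i)\le S(i-1)+1<s(i)$, as the rules require.

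Consider $RH(r,s,b)$. On the nights with $a(i)=k\ge1$ we have
$R(i)\le2^{-k-1}s(k)$, and so $\tilde L(i)>s(k)/2>r(i)$. Together, these
nights contribute at most $2^{-k}$ to $\sum p_i$. By Theorem \ref{crit}, the
Sheriff wins almost surely.

Consider $RH(r,s,c)$, and fix a bag $x$. For large $i$ we have
$x\le S(i-c(i))<R(i)$. So by the end of night $i$, Robin has removed a bag
numbered above $S(i-c(i))$. That bag is from a later day than $x$, and was
not very old when it was removed. By $(*)$, bag $x$ is gone.
\end{proof}

\section{Arbitrary memory bounds}

Problem 5.2 of \cite{Ts} asks what happens without Restriction \ref{mono}.
The number of very old bags in the cave can then be random. Summing over the
removal nights still works, since it needs only bounds on that number.

Call a strategy \emph{blind} if on each night, given the play so far and the
number of very old bags that Robin takes, these bags form a uniformly random
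subset of that size of the very old bags in the cave. His other choices are
arbitrary. The strategy \OldestR{} is blind.

\begin{thm}\label{gen}
Let $b$ be any memory bound, and put $w_i=\min\{1,r(i)/M(i)\}$, with $w_i=1$
when $M(i)=0$. In $RH(r,s,b)$:
\begin{enumerate}
\item If $\sum w_i$ diverges, then Robin wins almost surely with \OldestR{}.
\item If $\sum w_i$ converges, then the Sheriff wins almost surely against
every blind strategy.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let bag $x$ arrive on day $d$. While $x$ is in the cave and is not very
old, $(*)$ lets Robin remove only bags from the first $d$ days. There are
finitely many of these, so $x$ is surely removed if $M(i)<x$ infinitely
often. Otherwise, for all large $i$,
$$\Pr(T_x=i)\ge w_i\Pr(T_x\ge i)\ge w_iq_x,$$
because the cave holds at most $M(i)$ very old bags. Summing over $i$ gives
$q_x=0$.

(2) Fix $0<\eps<1/32$. Since $w_i=r(i)/M(i)$ for large $i$, there is $n$ with
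$\sum_{i>n}r(i)/M(i)\le\eps$. Fix an integer $K\ge S(n)/\eps$. Then
$M(i)\ge K$ implies $i>n$, and for each $m\ge K$,
\begin{equation}\label{few}
\sum_{i:\,M(i)<m}r(i)\ \le\ R(n)+m\sum_{i>n}\frac{r(i)}{M(i)}\ \le\ 2\eps m .
\end{equation}

Call night $i$ \emph{full} if $M(i)\ge K$ and it starts with at least
$M(i)/2$ very old bags in the cave. Let $D$ be the set of bags which are
removed, while very old, on full nights. A uniform $t$-element subset of an
$N$-element set contains $j$ given elements with probability at most
$(t/N)^j$. So, given the play before night $i$, any $j$ given bags all enter
$D$ on that night with probability at most $(2r(i)/M(i))^j$, and this is
possible only if $M(i)\ge K$. Conditioning night by night, and summing over
the possible removal nights of the bags in a finite set $X$, we get
\begin{equation}\label{set}
\Pr(X\subseteq D)\ \le\ \Bigl(\sum_{i>n}\frac{2r(i)}{M(i)}\Bigr)^{|X|}
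\ \le\ (2\eps)^{|X|}.
\end{equation}
Let $G$ be the event that, for every $m$, at most $m/4$ of the first $m$ bags
are in $D$. By \eqref{set}, $G$ fails with probability at most
$\delta=\sum_{m\ge1}2^m(2\eps)^{m/4}$, and $\delta\to0$ as $\eps\to0$.

On $G$, every night $i$ with $M(i)\ge K$ is full. Indeed, assume this for the
earlier nights, and let $m=M(i)$. A bag $x\le m$ which was removed on a night
$j<i$ is in $D$ unless $M(j)<K$ or $M(j)<x$, and in both cases $M(j)<m$. By
\eqref{few}, at most $m/4+2\eps m\le m/2$ of the first $m$ bags are gone, so
night $i$ is full.

The same count with $m=K$ now shows that on $G$, at most $2\eps K$ of the
first $K$ bags are ever removed without entering $D$. By \eqref{set}, each
bag is in $D$ with probability at most $2\eps$. Taking expectations,
$$\frac1K\sum_{x=1}^K(1-q_x)\ \le\ 4\eps+\delta .$$
Thus $\sup_xq_x\ge1-4\eps-\delta$, and we let $\eps\to0$.
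\end{proof}

\begin{cor}
In every game $RH(r,s,b)$, either \OldestR{} wins almost surely, or all blind
strategies lose almost surely.
\end{cor}

Conjecture 5.1 of \cite{Ts} proposes that \OldestR{} is best among the
strategies which do not depend on the set of labels. It is stated informally.
The corollary confirms it if these strategies are taken to be the blind ones,
and are compared by their winning probabilities.

\section{Open problems}

Our results do not cover strategies which use the labels to choose among the
very old bags. We also leave untouched the following question, which is
attributed in \cite{Ts} to the referee of that paper.

\begin{prob}
When can Robin win almost surely using a bounded number of random bits per
night?
\end{prob}

\end{document}
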